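# Necessary and Sufficient Conditions for Passivity of Series Elastic Actuators with Dry Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for series elastic actuators (SEAs) use integral action to reject dry friction, yet their passivity is normally certified on models that omit it. This paper derives exact passivity conditions with dry friction included, for any number of joints and any proper rational controller whose high-frequency torque gain is invertible. Under Coulomb friction, the closed loop is passive if and only if its linear model is passive and the impulse response from friction to spring torque satisfies an explicit $L^1$ bound. Under stiction, a tighter bound is necessary and sufficient for passivity at every Stribeck velocity. For velocity-sourced impedance control rendering a null impedance or a spring softer than the physical one, we obtain exact conditions for each individual friction curve. With integrators in both loops, this controller is not passive for any gains or any positive friction level, and it is unstable against a rigid environment. We also prove sharp limits on passive friction masking for a single joint, when passivity is required at every Stribeck velocity.

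## I. Introduction

A robot that works in contact with people must remain stable when coupled to dynamics that its designer cannot model. The usual way to ensure this is to make the robot passive at its interaction port [2].

Series elastic actuation [3] allows geared motors to be used in such tasks. A spring measures the output torque, and high-gain feedback hides the friction of the transmission from the user. A widely used controller is velocity-sourced impedance control (VSIC), in which a PI torque loop commands a PI velocity loop.

Tosun and Patoglu [1] found the exact passivity conditions of VSIC for a motor with viscous damping. One of them is an *upper* bound on this damping, so additional dissipation in the motor can destroy passivity. It follows that dry friction cannot be left out of the analysis merely because it dissipates energy. Since dry friction is a main reason for using the integrators, two questions arise. Which controllers are passive in the presence of the friction that they are meant to reject? How much of that friction can a passive controller hide?

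This paper answers these questions for Coulomb and Stribeck friction at the motor.

1. For multi-joint SEAs under proper rational controllers with invertible high-frequency torque gain, Proposition 1 gives a necessary and sufficient condition. It is exact for any given Coulomb friction. With stiction, it is exact when passivity is required at every Stribeck velocity. Whenever such a controller is not passive, unlimited energy can be extracted from the port.

2. For a single joint and one given friction curve, Propositions 2 and 3 give exact conditions for controllers that leave no steady drag and for first-order controllers.

3. Proposition 4 settles VSIC for every virtual stiffness $0\le K_d<K$, where $K$ is the physical stiffness. With both integrators active, no choice of gains is passive. Propositions 5 and 6 show that this causes instability against a rigid environment, and that the loss of passivity persists with presliding compliance.

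4. Proposition 7 gives sharp limits for a single joint that is passive at every Stribeck velocity. In particular, no locally Lipschitz state-space controller without direct torque feedthrough can reduce the first breakaway torque below the difference between static and Coulomb friction.

Section II reviews earlier work and Section III states the model. Section IV derives the passivity conditions, and Section V gives performance limits and design guidelines. Section VI compares the results with the linear theory, and Section VII concludes.

## II. Related Work

Sufficient conditions for the passivity of VSIC were given by Vallery *et al.* [4] and by Tagliamonte and Accoto [5]. Calanca *et al.* [6] treated several other architectures. The exact conditions of [1] have since been complemented by passive physical equivalents [7] and extended to damped elastic elements [8]. Rampeltshammer *et al.* [9] compared the passivity of the main SEA torque controllers, including disturbance observers. All of these analyses use linear plant models.

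Newman and Zhang [10] used natural admittance control to reject Coulomb friction within a passivity-based linear design. Kim *et al.* [11] gave sufficient conditions for friction observers to preserve passivity, assuming that friction is constant during sticking. They also noted that their PID-type observer may generate energy in stiction. Abbott and Okamura [12] obtained an exact passivity condition with Coulomb friction for a sampled and quantized virtual wall. That system has no force feedback, and friction helps its passivity.

In position control, a PID-controlled mass with Coulomb friction is globally asymptotically stable under the linear stability conditions [13], while the Stribeck effect leads to hunting [14]. These results concern a fixed load.

The closest mathematical results come from absolute stability theory. Zames and Falb [15] used an $L^1$ bound to define multipliers that preserve the positivity of monotone nonlinearities. Converse results over the whole class of such nonlinearities appear in Willems [16]. Rantzer [17] showed that the bound may be tightened by the ratio of Coulomb to static friction to accommodate stiction, and Heath *et al.* [18] generalized this. The sufficiency arguments of Propositions 1 and 2 are forms of these known inequalities.

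In that theory the multiplier is chosen by the analyst, and its existence is not necessary for stability [19]. Here the multiplier is fixed by the controller, as the inverse of the torque feedback gain. We show that the $L^1$ bound on it is *necessary* for passivity of the actuator, even for a single, arbitrarily small Coulomb friction. To our knowledge, no exact passivity condition for force-controlled actuators with dry friction has been available.

## III. System Description

Consider $n$ actuators with motor positions $\theta$, motor velocities $\omega=\dot\theta$ and output positions $\theta_e$. Their dynamics are

$$J\dot\omega+b\omega+f=\tau+u,\qquad \tau=K(\theta_e-\theta). \tag{1}$$

Here $u$ is the motor torque, $f$ is the dry friction and $\tau$ is the spring torque acting on the motor. The matrices $J>0$, $K>0$ and $b\ge0$ are diagonal. The following assumptions apply unless stated otherwise.

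- The links and the load belong to the environment, as in [1]. Sampling, delay, saturation and backlash are neglected.

- Joint $i$ has a friction profile $\varphi_i:[0,\infty)\to[F_{c,i},F_{s,i}]$ with a bounded continuous derivative, where $\varphi_i(0)=F_{s,i}$ and $\varphi_i(\infty)=F_{c,i}>0$. For a Stribeck velocity $\nu>0$,
$$|f_i|\le F_{s,i}\ \text{ if }\omega_i=0,\qquad f_i=\varphi_i(|\omega_i|/\nu)\operatorname{sgn}\omega_i\ \text{ if }\omega_i\ne0. \tag{2}$$
This includes the exponential and Gaussian Stribeck curves. Coulomb friction is the case $F_{s,i}=F_{c,i}$, in which $\nu$ plays no role. The set of pairs $(\omega,f)$ satisfying (2) is denoted by $\Gamma$. Note that $\Gamma=-\Gamma$.

- The controller is $u=C_\tau(s)\tau-C_\omega(s)\omega$, with proper real rational matrices $C_\tau$ and $C_\omega$ that need not be stable. Every proper rational feedback from $\theta$, $\omega$, $\theta_e$ and $\tau$ has this form. The *torque gain* $H=I+C_\tau$ is invertible at $s=\infty$.

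- The system starts at rest, with all states equal to zero.

Solving (1) for the spring torque gives

$$\tau=Z\omega+Mf,\qquad M=H^{-1},\qquad Z=M\,(Js+b+C_\omega), \tag{3}$$

where transfer functions act as causal operators. We write

$$Mf=M_0f-h*f,\qquad M_0=M(\infty),$$

so that $h$ is the impulse response of $M_0-M$. For a single joint, we write $m_0$ for $M_0$ and drop the joint indices.

The law (2) is the sum of a monotone relay and a Lipschitz function. Hence every integrable $\tau$ produces an absolutely continuous trajectory $z$ of the motor velocity and controller state [20]. Monotonicity and Gronwall's inequality give uniqueness, together with the estimate

$$\sup_{[0,T]}|z-\tilde z|\le C_T\,\|\tau-\tilde\tau\|_{L^1(0,T)}. \tag{4}$$

A *motion* is a trajectory in which $\tau$ is absolutely continuous and $\tau(0)=0$. It is produced by the port velocity $\dot\theta_e=\omega+K^{-1}\dot\tau$. The energy supplied through the port is

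$$E(T)=\int_0^T\tau^\top\dot\theta_e\,dt=\int_0^T\tau^\top\omega\,dt+\tfrac12\tau(T)^\top K^{-1}\tau(T). \tag{5}$$

The system is *passive* if $E(T)\ge0$ for every motion and every $T$.

## IV. Passivity Analysis

We use the following standard facts [21] about a real rational $Z$ with at most a simple pole at infinity.

- $Z$ is positive real if and only if $\int_0^T\omega^\top Z\omega\,dt\ge0$ for all $T$ and all absolutely continuous $\omega$ with $\omega(0)=0$.
- If $Z$ is positive real, then $\lim_{s\to\infty}Z(s)/s$ is symmetric and positive semidefinite.
- A scalar $Z$ is positive real if and only if it has no poles in the open right half plane, its poles on the imaginary axis and at infinity are simple with positive residues, and $\operatorname{Re}Z(j\Omega)\ge0$ away from these poles.

The first step is to treat the motor velocity and the friction as the free variables. A *test pair* on $[0,T]$ consists of an absolutely continuous $\omega$ with $\omega(0)=0$ and a measurable $f$, such that $(\omega,f)\in\Gamma$ almost everywhere. Its value is

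$$W=\int_0^T\omega^\top(Z\omega+Mf)\,dt .$$

**Lemma 1.** *The infimum of $E(T)$ over all motions and times equals the infimum of $W$ over all test pairs.*

*Proof.* Every motion gives a test pair, and $E(T)\ge W$ by (3) and (5).

Conversely, given a test pair, let $\tau=Z\omega+Mf\in L^1(0,T)$. This torque drives the motor along the given $\omega$. Choose smooth $\tau_k$, compactly supported in $(0,T)$, that converge to $\tau$ in $L^1$. These define motions whose motor velocities converge uniformly to $\omega$, by (4). Since $\tau_k(T)=0$, their energies converge to $W$. ∎

The same proof with $f=0$ shows that the model without dry friction is passive exactly when $Z$ is positive real.

**Lemma 2.** *A passive system has a positive real $Z$. A system that is not passive has $\inf E=-\infty$.*

*Proof.* Suppose that $Z$ is not positive real, and take $\omega$ with $\int_0^T\omega^\top Z\omega\,dt<0$. Friction is bounded, so test pairs with velocity $A\omega$ have $W\le-c_1A^2+c_2A$ with $c_1>0$. This tends to $-\infty$ as $A\to\infty$.

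Now suppose that $Z$ is positive real and some test pair has $W<0$. The function $Z-M_0Js$ is proper, and $M_0J$ is symmetric and positive semidefinite. Ramping $\omega$ to zero during an additional time $\eta$ therefore changes $W$ by $-\frac12\omega(T)^\top M_0J\omega(T)+O(\eta)$. So we may assume that $\omega(T)=0$.

Follow this pair by a copy of itself multiplied by $\sigma=\pm1$. The result is again a test pair that ends at zero velocity. By linearity, causality and time invariance, its value is $2W+\sigma X$, with $X$ independent of $\sigma$. One of the signs gives a value of at most $2W$. Repeating this step and applying Lemma 1 completes the proof. ∎

Thus, allowing a finite initial energy in the definition of passivity would change none of the conditions below for linear controllers.

### A. General Linear Controllers

The following inequalities turn out to be decisive:

$$\sum_{j\ne i}|M_{0,ij}|F_{s,j}+\sum_j\|h_{ij}\|_{1}F_{s,j}\ \le\ M_{0,ii}F_{c,i},\qquad i=1,\dots,n. \tag{6}$$

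Here $\|\cdot\|_1$ is the norm of $L^1(0,\infty)$, so (6) includes the stability of $M$. For a single joint it reads

$$\|h\|_1\le m_0\,F_c/F_s. \tag{7}$$

**Proposition 1.**

*(a) The system is passive for every $\nu>0$ if and only if $Z$ is positive real and (6) holds. Otherwise, $\inf E=-\infty$ for all sufficiently small $\nu$. In particular, these two conditions are necessary and sufficient for passivity under any given Coulomb friction.*

*(b) If the system is passive for one value of $\nu$, then $Z$ is positive real and (6) holds with $F_{s,i}$ in place of $F_{c,i}$.*

*Proof. Sufficiency.* Inequality (6) gives $M_{0,ii}\ge0$. Every test pair satisfies

$$|f_i|\le F_{s,i},\qquad \omega_if_i\ge F_{c,i}|\omega_i|. \tag{8}$$

Hence, almost everywhere,

$$\omega_i(Mf)_i\ge|\omega_i|\Big(M_{0,ii}F_{c,i}-\sum_{j\ne i}|M_{0,ij}|F_{s,j}-\sum_j\|h_{ij}\|_1F_{s,j}\Big)\ge0 .$$

Since $Z$ is positive real, $W\ge0$.

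*Necessity.* By Lemma 2, only (6) remains to be shown. While the motors are stuck, the environment can impose any friction history without doing work on them. We choose the worst history and follow it by a short slip of one joint.

Fix $i$ and $T$. Let $S_i(T)$ be the left side of (6) with the norms taken over $(0,T)$. Define a pulse of unit area by

$$w_\eta(t)=\frac{\pi}{2\eta}\sin\frac{\pi(t-T)}{\eta}\quad\text{on }[T,T+\eta],\qquad w_\eta=0\quad\text{on }[0,T]. \tag{9}$$

Take $\omega_i=\varepsilon w_\eta$, and $\omega_j=0$ for $j\ne i$. Choose the friction as follows.

- On $[0,T]$, let $f_j(t)=F_{s,j}\operatorname{sgn}h_{ij}(T-t)$ for every $j$.
- On $(T,T+\eta)$, let $f_i=\varphi_i(\varepsilon w_\eta/\nu)$, and let $f_j=-F_{s,j}\operatorname{sgn}M_{0,ij}$ for $j\ne i$.

This is a test pair. Since $h$ is smooth and $f$ is bounded, we have $(Mf)_i=M_{0,ii}f_i-S_i(T)+O(\eta)$ during the pulse, uniformly in $\varepsilon$ and $\nu$. Therefore

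$$\frac W\varepsilon=M_{0,ii}\int w_\eta\,\varphi_i(\varepsilon w_\eta/\nu)\,dt-S_i(T)+O(\eta)+\varepsilon\int w_\eta\,Z_{ii}w_\eta\,dt . \tag{10}$$

Suppose that (6) fails for $i$. Choose $T$ with $S_i(T)>M_{0,ii}F_{c,i}$, and then $\eta$ so small that the $O(\eta)$ term is less than half of the difference. Set $\varepsilon=\sqrt\nu$ and let $\nu\to0$. The first integral tends to $F_{c,i}$ by dominated convergence, and the last term tends to zero. Thus $W<0$ for all small $\nu$, and Lemmas 1 and 2 give (a).

If instead $\nu$ is fixed and $\varepsilon\to0$, the first integral tends to $F_{s,i}$. The same argument then gives (b). ∎

**Remarks.**

- The term $h*f$ is the friction compensation that the controller has built up from past data. Condition (6) says that no history can make the compensation exceed the friction present during a slip.
- Sufficiency uses only (8). It therefore covers any friction that obeys these bounds, even if it varies with position, load or time.
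- For one joint with Coulomb friction, (7) becomes $\|h\|_1\le m_0$, whatever the friction level. The linear conditions are thus not recovered as the friction tends to zero.

### B. A Given Friction Curve

When $F_s>F_c$ and $\nu$ is known, damping may make up for a violation of (7). We determine exactly when it does for two classes of single-joint controllers. Let

$$\lambda=-\frac1\nu\inf_{x\ge0}\varphi'(x)\ \ge0$$

be the steepest rate at which friction decreases with speed. The first class consists of the controllers that leave no steady torque at constant speed.

**Proposition 2.** *Let $n=1$, let $\nu$ be fixed, and suppose that $M(0)=Z(0)=0$. The system is passive if and only if $h$ is nonnegative and integrable and $Z-\lambda M$ is positive real.*

*Proof. Sufficiency.* Put $g=f+\lambda\omega$, extended by zero to negative times. Then

$$W=\int_0^T\omega\,(Z-\lambda M)\omega\,dt+\int_0^T\omega\,Mg\,dt,$$

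and the first term is nonnegative. Since $M(0)=0$, we have $m_0=\int_0^\infty h\,dt$, and so

$$(Mg)(t)=\int_0^\infty h(r)\,[g(t)-g(t-r)]\,dr .$$

The function $P(x)=\int_0^{|x|}[\varphi(y/\nu)+\lambda y]\,dy$ is convex, and $g(t)\in\partial P(\omega(t))$. Its convex conjugate satisfies $P^*\ge0$, $P^*(0)=0$ and $\omega(t)\in\partial P^*(g(t))$. Consequently,

$$\omega(t)\,[g(t)-g(t-r)]\ge P^*(g(t))-P^*(g(t-r)).$$

The right side has a nonnegative integral over $[0,T]$. Multiplying by $h(r)\ge0$ and integrating in $r$ gives $W\ge0$.

*Necessity.* By Proposition 1(b), $Z$ is positive real and $\|h\|_1\le m_0$. Since $m_0=\int_0^\infty h\,dt$, this forces $h\ge0$.

Take $0<\varepsilon<\omega_0$ and $\Omega>0$ such that $j\Omega$ is not a pole of $Z$. Let $\omega=\omega_0+\varepsilon\sin\Omega t$ after an initial ramp. Because $Z(0)=M(0)=0$, the torque has zero mean, so $\omega_0$ contributes no mean power. Free oscillations at imaginary poles of $Z$ contribute none either. Expanding $f$ to first order in $\varepsilon$ gives

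$$\lim_{T\to\infty}\frac WT=\frac{\varepsilon^2}{2}\operatorname{Re}\Big[Z(j\Omega)+\frac{\varphi'(\omega_0/\nu)}{\nu}M(j\Omega)\Big]+o(\varepsilon^2).$$

This is nonnegative for every $\omega_0>0$, so $\operatorname{Re}(Z-\lambda M)(j\Omega)\ge0$. Since $M$ is stable and proper, $Z-\lambda M$ inherits the pole and residue conditions from $Z$. ∎

The second class consists of the *first-order controllers*, for which

$$M=m_0\Big(1-\frac{\rho a}{s+a}\Big),\qquad Z=m_0\Big(Js+\beta+\frac ks-\frac{ca}{s+a}\Big), \tag{11}$$

with $m_0,a>0$, $k\ge0$ and real $\rho,\beta,c$. For a point $p=(\omega,f)\in\Gamma$, define

$$\psi(p)=\rho f+c\omega,\qquad D(p)=(1-\rho)\omega f+(\beta-c)\omega^2 .$$

Every test pair then satisfies

$$\frac W{m_0}=\tfrac12J\omega(T)^2+\tfrac12k\theta(T)^2+R,\qquad R=\int_0^T[\omega(\psi-x)+D]\,dt, \tag{12}$$

where $\dot x=a(\psi-x)$ and $x(0)=0$. Below, subscripts 1 and 2 denote values at points $p_1,p_2\in\Gamma$.

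**Proposition 3.** *Let $n=1$ and let $\nu$ be fixed. The system (11) is passive if and only if $D\ge0$ on $\Gamma$ and*

$$(\omega_1-\omega_2)(\psi_1-\psi_2)+\big(\sqrt{D_1}+\sqrt{D_2}\big)^2\ge0\quad\text{for all }p_1,p_2\in\Gamma. \tag{13}$$

*Proof.* For $x\ne\psi(p)$, put $\Lambda(p,x)=\omega+D(p)/(\psi(p)-x)$. If $D\ge0$ and $\psi_2<\psi_1$, an elementary minimization gives

$$\inf_{\psi_2<x<\psi_1}[\Lambda(p_1,x)-\Lambda(p_2,x)]=\omega_1-\omega_2+\frac{(\sqrt{D_1}+\sqrt{D_2})^2}{\psi_1-\psi_2}.$$

So, given $D\ge0$, condition (13) is equivalent to

$$\Lambda(p_2,x)\le\Lambda(p_1,x)\quad\text{whenever }\psi_2<x<\psi_1. \tag{14}$$

*Sufficiency.* Fix a test pair, let $\bar\omega=\max|\omega|$, and let $\Gamma_0$ be the part of $\Gamma$ with $|\omega|\le\bar\omega$. For $x>0$, define

$$q(x)=\sup\{\Lambda(p,x):p\in\Gamma_0,\ \psi(p)<x\}.$$

This function is nondecreasing and at most $\bar\omega$. It is nonnegative because $p=(0,0)$ is admitted. Extend $q$ to an odd function.

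By the definition of $q$, (14) and symmetry,

$$q(x)(\psi-x)\le\omega(\psi-x)+D\qquad\text{for all }p\in\Gamma_0,\ x\neq0 .$$

At almost every time at which $x=0$, we have $\dot x=0$ and hence $\psi=x$. The inequality therefore holds at those times too. Thus

$$R\ge\frac1a\int_0^Tq(x)\dot x\,dt=\frac1a\int_0^{x(T)}q(y)\,dy\ge0,$$

and $W\ge0$ by (12).

*Necessity.* We may use piecewise constant paths in $\Gamma$. Indeed, replacing the jumps by short ramps, including a final ramp to $\omega=0$, gives test pairs and changes $R$ and $\theta(T)$ arbitrarily little.

If $D(p)<0$ for some $p$, then holding $p$ makes $R\to-\infty$.

Suppose instead that $D\ge0$ and (14) fails. By continuity, it fails on an interval $[x_1,x_2]\subset(\psi_2,\psi_1)$. Bring $x$ to $x_1$ by holding $p_1$ or $p_2$. Then hold $p_1$ until $x=x_2$, and hold $p_2$ until $x=x_1$. This cycle changes $R$ by

$$\frac1a\int_{x_1}^{x_2}[\Lambda(p_1,x)-\Lambda(p_2,x)]\,dx<0,$$

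and it can be repeated.

In both cases, $R$ becomes arbitrarily negative while $\omega$ and $x$ remain uniformly bounded. Follow such a path by its negative. The combined path ends at $\theta=0$, and its integral in (12) is at most $2R+\sup|\omega|\sup|x|/a$. Hence $W<0$ for some test pair. ∎

### C. Velocity-Sourced Impedance Control

The controller studied in [1] is

$$u=G_m\big[G_t(\tau-K_d\theta_e)-\omega\big],\qquad G_m=P_m+\frac{I_m}s,\qquad G_t=P_t+\frac{I_t}s. \tag{15}$$

Throughout, we assume $P_m,P_t>0$, $I_m,I_t\ge0$ and $0\le K_d<K$. Null impedance rendering is the case $K_d=0$. Introduce

$$\kappa=1-\frac{K_d}K,\quad B=P_m+b,\quad \alpha=P_mI_t+P_tI_m,\quad \mu=I_mI_t .$$

Substituting $\theta_e=\theta+\tau/K$ gives $H=1+\kappa G_mG_t$ and $C_\omega=G_m+K_dG_mG_t/s$. With $m_0=1/(1+\kappa P_mP_t)$ and $a=m_0\kappa\alpha$, it follows that

$$M=\frac{m_0s^2}{s^2+as+m_0\kappa\mu},\qquad Z=\frac{K_d}{\kappa s}+M\Big(Js+B+\frac{I_m-K_d/\kappa}{s}\Big). \tag{16}$$

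When exactly one integrator is active, we also set

$$\beta=B-Ja,\qquad d=(I_m-K_d/\kappa)/a .$$

**Proposition 4.** *Consider the controller (15) with any friction law (2) and any fixed $\nu$.*

*(a) If $I_m=I_t=0$, the system is passive.*

*(b) If exactly one of $I_m$ and $I_t$ is positive, the system is passive if and only if $d\ge0$ and*

$$\varphi(x/\nu)-\varphi(y/\nu)\le\beta(y-x)+\frac{4d\,xy}{y-x}\qquad\text{for all }0\le x<y. \tag{17}$$

*For Coulomb friction, these conditions reduce to $d\ge0$ and $\beta\ge0$. For a convex profile, they reduce to $d\ge0$ and $\beta\ge\lambda$.*

*(c) If $I_m>0$ and $I_t>0$, the system is not passive, and $\inf E=-\infty$.*

*Proof. Part (a).* Here $h=0$, and $Z=m_0(Js+B)+K_d(1-m_0)/(\kappa s)$ is positive real. Proposition 1 applies.

*Part (b).* Here (16) has the form (11), with $\rho=1$, $c=\beta-d$ and $k=K_d/(\kappa m_0)$. Thus $D=d\omega^2$, and for $d\ge0$ condition (13) becomes

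$$(\omega_1-\omega_2)(f_1-f_2)+\beta(\omega_1-\omega_2)^2+4d\max(\omega_1\omega_2,0)\ge0 .$$

For nonnegative velocities this is (17), since the worst friction value at zero velocity is $F_s$. Nonpositive velocities follow by symmetry. Taking $x=0$ in (17) gives $\beta\ge0$, which covers velocities of opposite signs.

For a convex profile, $\lambda=-\varphi'(0)/\nu$. Taking $x=0$ and $y\to0$ gives $\beta\ge\lambda$. Conversely, the left side of (17) is at most $\lambda(y-x)$. Coulomb friction is the case $\lambda=0$.

*Part (c).* Passivity would give $\|h\|_1\le m_0$, by Proposition 1(b). Since $M(0)=0$, we have $\int_0^\infty h\,dt=m_0>0$, and hence $h\ge0$. Then $M'(0)=\int_0^\infty t\,h(t)\,dt>0$. This contradicts the double zero of $M$ in (16). Lemma 2 gives the last claim. ∎

### D. Rigid Contact and Presliding

For a nonlinear system, a loss of passivity does not immediately exhibit a simple environment that causes instability. With two integrators, a rigid environment is enough.

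Suppose that the output is displaced by $\delta$ and then clamped, so that $\theta_e(t)=\delta\min(t,1)$. For small $\delta$, the motor sticks during the displacement, and the total energy supplied is $K\delta^2/2$. By (5) and Lemma 1, a passive system would keep $|\tau|\le K|\delta|$ forever.

**Proposition 5.** *Consider (15) with $I_m,I_t>0$ and any friction law (2). There is an $r>0$ such that $\sup_t|\tau(t)|>r$ for every $\delta$ with $0<K|\delta|\le r$.*

*Proof.* Suppose that $|\tau|\le r\le1$ for all time. Below, $C$ denotes constants independent of $r$ and $\delta$.

Let $e=\tau-K_d\theta_e$, and define $y$ by $\ddot y=e$ and $y(0)=\dot y(0)=0$. Then $|e|\le2r$ and $|\theta|\le2r/K$. Equations (1) and (15) give

$$J\ddot\theta+B\dot\theta+f=\mu y+\alpha\dot y+w, \tag{18}$$

where $w=\tau+P_mP_te-I_m\theta$ satisfies $|w|\le Cr$.

*Step 1: $y$ is bounded and varies slowly.* Fix a smooth probability density $\chi$ with compact support in $(0,1)$, and let $Y(t)=\int\chi(\sigma)y(t+\sigma)\,d\sigma$. Average (18) in the same way, and integrate by parts to remove the derivatives from $\theta$. This gives $|\mu Y+\alpha\dot Y|\le C$. Since $\mu,\alpha>0$ and $|Y(0)|\le r$, it follows that $|Y|\le C$.

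Landau's inequality on a half line states that $\|\dot Y\|_\infty^2\le4\|Y\|_\infty\|\ddot Y\|_\infty$. Here $|\ddot Y|\le2r$. Moreover, $|\dot y-\dot Y|\le2r$ and $|y-Y|\le\|\dot y\|_\infty$. Hence

$$|\dot y|\le C\sqrt r,\qquad |y|\le C .$$

*Step 2: the motor moves only in the direction of $y$.* Suppose that $\omega(t)>0$, and let $t_0$ be the last zero of $\omega$ before $t$. By (18),

$$0<J\omega(t)=\int_{t_0}^te^{-B(t-\sigma)/J}\,[\mu y+\alpha\dot y+w-f](\sigma)\,d\sigma .$$

On this interval, $f\ge F_c$ and $y(\sigma)\le y(t)+C\sqrt r\,(t-\sigma)$. The mean of $t-\sigma$ under the exponential weight is at most $J/B$. Therefore $\mu y(t)\ge F_c-C\sqrt r$.

Let $y_0=F_c/(2\mu)$, and fix $r<y_0$ so small that this bound gives $y(t)\ge y_0$. By symmetry, $y\omega\ge y_0|\omega|$ at all times.

On $[0,1]$ we have $|y|\le r<y_0$. The motor therefore sticks there, and $e(1)=(K-K_d)\delta\ne0$.

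*Step 3: contradiction.* For $t\ge1$ we have $\dot e=-K\omega$. The bounded function $V=\frac12\dot y^2-ye$ thus satisfies

$$\dot V=Ky\omega\ge y_0|\dot e| .$$

Hence $e$ has finite variation and converges. Its limit is zero because $y$ is bounded. Landau's inequality on $[t,\infty)$ then gives $\dot y\to0$, so $V\to0$. Integrating from $1$ to $\infty$ yields

$$y_0|e(1)|\le-V(1)\le|y(1)|\,|e(1)|\le r|e(1)|,$$

which contradicts $r<y_0$. ∎

Real contacts deform elastically before they slip. To show that this does not restore passivity, replace (2) by any friction model with the following properties, for some positive constants $A_0$, $\bar F$, $F_0$ and $\ell$.

- Every smooth velocity that starts from rest and satisfies $|\omega|\le A_0$ produces a locally absolutely continuous $f$, with $f(0)=0$ and $|f|\le\bar F$.
- For such velocities, $f\operatorname{sgn}\omega\ge F_0$ whenever the motor is moving and has travelled at least $\ell$ since its last reversal.

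The Dahl model and Maxwell-slip models with finitely many elements have these properties. Define

$$b^*=\frac{\alpha}{\mu}\Big(I_m-\frac{K_d}\kappa\Big)-P_m .$$

**Proposition 6.** *Consider (15) with $I_m,I_t>0$ and such a friction model. Let $0<A\le A_0$ satisfy*

$$b+\frac{4F_0}{\pi A}>b^*, \tag{19}$$

*as every sufficiently small $A$ does. Then, for all sufficiently small $\Omega>0$, a motion with $\omega=A\sin\Omega t$ after a smooth start has $E(T)\to-\infty$.*

*Proof.* The torque $\tau=Z\omega+Mf$ is bounded and defines a motion. Expanding (16) at the origin gives

$$M(\pm j\Omega)=-\frac{\Omega^2}{\kappa\mu}+O(\Omega^3),\qquad \operatorname{Re}Z(j\Omega)=\frac{(b^*-b)\Omega^2}{\kappa\mu}+O(\Omega^4).$$

Since $h$ decays exponentially, exchanging the order of integration gives

$$\int_0^T\omega\,Mf\,dt=A\int_0^Tf(t)\operatorname{Im}\big[M(-j\Omega)e^{j\Omega t}\big]dt+O(1)\qquad(T\to\infty).$$

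In each half period the motor travels $2A/\Omega$. The integral of $f\omega$ over a half period is therefore at least $2AF_0/\Omega-(F_0+\bar F)\ell$. Combining these estimates, for fixed $A$,

$$\limsup_{T\to\infty}\frac{E(T)}T\le\frac{A^2\Omega^2}{2\kappa\mu}\Big[b^*-b-\frac{4F_0}{\pi A}+O(\Omega)\Big].$$

By (19), this is negative for small $\Omega$. ∎

**Remark.** The positive result for one integrator also survives Maxwell-slip presliding. For a spring of stiffness $k_0$ in series with a Coulomb slider, $\omega=\dot f/k_0+\omega_s$, where $\omega_s$ is the slip velocity. The proof of Proposition 1 gives $\omega_sMf\ge0$. Also $\int_0^T\dot f\,Mf\,dt\ge0$, because $M(s)/s=m_0/(s+a)$ is positive real. Summing over the elements shows that $d\ge0$ and $\beta\ge0$ remain sufficient.

## V. Analysis of Rendering Performance

This section considers a single joint. Since the Stribeck velocity is usually small and poorly known, passivity is required for every $\nu>0$.

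### A. Limits on Friction Masking

In steady sliding, dry friction contributes $M(0)f$ to the spring torque. At high frequency, $Z\approx m_0Js$. Thus $M(0)$ and $m_0$ are the factors by which the controller scales the dry friction and the motor inertia. If the torque feedback rolls off, then $m_0=1$.

We also consider nonlinear, time-varying controllers

$$\dot\xi=g(t,\xi,\tau,\omega),\qquad u=U(t,\xi,\omega), \tag{20}$$

with finite-dimensional state and locally Lipschitz $g$ and $U$. The absence of $\tau$ from $U$ means that the motor torque cannot follow the measured torque instantaneously.

**Proposition 7.** *Suppose that a single joint is passive for every $\nu>0$.*

*(a) Under any linear controller of Section III,*

$$M(0)\ge m_0\,(1-F_c/F_s).$$

*(b) Under any controller (20), the spring torque at the first breakaway of the motor satisfies*

$$|\tau|\ge F_s-F_c .$$

*Both bounds are sharp.*

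*Proof. Part (a).* This follows from (7), since $M(0)=m_0-\int_0^\infty h\,dt$.

*Part (b).* Consider a motion with $\omega=0$ on $[0,T]$. It is a motion for every $\nu$. We claim that $|u(T)|\le F_c$.

Suppose that $u(T)>F_c$; the other sign is treated in the same way. Continue the trajectory with the pulse (9), setting

$$\omega=\varepsilon w_\eta,\qquad f=\varphi(\omega/\nu),\qquad \tau=J\dot\omega+b\omega+f-u .$$

Substitution into (20) gives a differential equation for $\xi$. Its inputs are uniformly bounded when $\varepsilon\le\eta^2$, and then $\omega=O(\eta)$. For small $\eta$, its solution therefore exists throughout the pulse, and $u=u(T)+O(\eta)$. With $\varepsilon=\sqrt\nu$,

$$\limsup_{\nu\to0}\frac1\varepsilon\int_0^{T+\eta}\tau\omega\,dt\le F_c-u(T)+O(\eta)<0 .$$

Fix a $\nu$ for which the integral is negative. Approximate $\tau$ in $L^1$ by uniformly bounded smooth torques of compact support, as in Lemma 1. Estimate (4) holds once $g$ and $U$ are made globally Lipschitz by changing them outside a compact neighbourhood of the signals involved. It also shows that the approximating trajectories stay in that neighbourhood. This gives a motion with negative energy, which proves the claim.

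The motor stays stuck as long as the continuous signal $|\tau+u|$ is below $F_s$. At the first breakaway, therefore, $|\tau|\ge F_s-|u|\ge F_s-F_c$.

*Sharpness.* Let $\rho=F_c/F_s$, choose any $a>0$, and take

$$C_\tau=\frac{\rho a}{s+(1-\rho)a},\qquad C_\omega=Ja-b .$$

This controller has the form (20). It gives $M=1-\rho a/(s+a)$ and $Z=J(s+(1-\rho)a)$, so it is passive for every $\nu$ by Proposition 1. Equality holds in (a).

Now raise the spring torque to any $\tau_0>F_s-F_c$ and hold it. If the motor stayed stuck, $\tau+u$ would tend to $\tau_0/(1-\rho)>F_s$, or to infinity if $\rho=1$. So the motor breaks away. ∎

Linearity is essential for the limit on sliding friction. In the spirit of time-domain passivity control [22], take

$$\dot\xi=\tau\omega,\qquad u=\gamma\omega S,\qquad S=\xi-\tfrac12J\omega^2,\qquad\gamma>0 .$$

Then $\dot S=\omega(f+b\omega)-\gamma\omega^2S$, so $S\ge0$ and the system is passive. At any constant nonzero motor speed, $u\to f+b\omega$ and $\tau\to0$. A nonlinear controller can thus hide all friction in steady sliding, although it remains subject to the breakaway bound.

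### B. Design Guidelines

*Integrators.* VSIC should use at most one pure integrator. If $F_s>F_c$ and $\nu$ is unknown, even that one must leak, by Proposition 7(a).

For null impedance rendering, take $G_m=P_m$ and $G_t=P_t+I_t/(s+\epsilon)$ with $\epsilon\ge0$, and let $a_0=P_mI_t/(1+P_mP_t)>0$. Then $M=m_0(s+\epsilon)/(s+\epsilon+a_0)$ and $Z=M(Js+B)$. Proposition 1 gives the exact conditions

$$Ja_0\le P_m+b,\qquad \epsilon\ge a_0\,(F_s/F_c-1).$$

Leakage was proposed in [17] as a sufficient remedy for stiction oscillations. The second inequality gives the least leakage that ensures passivity.

*Disturbance observers.* Consider the motor-side observer

$$u=-Z_d\,\omega+Q\,[\tau+u-(Js+b)\omega],$$

with $Q$ strictly proper and $Z_d$ proper and positive real. Here $M=1-Q$ and $Z=Js+b+Z_d$, so the linear passivity test places no restriction on $Q$. With dry friction, passivity for every $\nu$ holds exactly when the impulse response of $Q$ has $L^1$ norm at most $F_c/F_s$.

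Under Coulomb friction, a filter with $Q(0)=1$ must therefore have a monotone step response. A cascade of first-order lags qualifies. The second-order Butterworth filter, whose norm is $\coth(\pi/2)\approx1.09$, does not.

*Derivative action.* Suppose that the torque gain is a positive multiple of $(1+T_1s)/(1+T_2s)$, with $T_1>T_2>0$. Then $\|h\|_1/m_0=T_1/T_2-1$, so passivity requires $T_1/T_2\le1+F_c/F_s$.

## VI. Discussion

Table I compares Proposition 4 with the linear theory. The linear conditions remain exact for Coulomb friction when at most one integrator is used. With two integrators, none of the gains certified by the linear analysis remain passive.

**Table I.** Passivity of VSIC for $0\le K_d<K$.

| Integrators | Viscous model | Coulomb friction | Convex Stribeck profile |
|---|---|---|---|
| None | Always | Always | Always |
| One | $d\ge0,\ \beta\ge0$ | $d\ge0,\ \beta\ge0$ | $d\ge0,\ \beta\ge\lambda$ |
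| Two | Bounds on $J$, $b$, $K_d$ in [1] | Never | Never |

Inequality (19) explains how the two theories are related. For $K_d=0$, we have $b^*=P_tI_m/I_t$, which is the damping bound of [1]. The term $4F_0/(\pi A)$ is the classical equivalent viscous damping of dry friction. It grows without limit as the velocity amplitude decreases, and so it eventually exceeds any margin left by the design.

As a numerical example, take the values $J=0.2$, $b=3$, $K=250$, $P_m=20$, $P_t=5$, $I_m=10$, $I_t=15$ and $K_d=0$ from [1], in SI units. This design satisfies the linear conditions, with $b^*=10/3$. For a Maxwell-slip friction of 1 Nm, (19) holds for all $A<12/\pi\approx3.8$ rad/s. Energy can therefore be extracted at ordinary speeds, provided that the frequency is low enough.

Setting $I_t=0$ gives $\beta\approx22.9$ Nm s/rad and $d>0$. The actuator is then passive for any Coulomb friction. For the profile $\varphi(x)=F_c+(F_s-F_c)e^{-x}$, it is passive exactly when $(F_s-F_c)/\nu\le\beta$.

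The analysis has three limitations.

- For one given non-constant profile and a controller outside the classes of Propositions 2 and 3, Proposition 1 gives a necessary condition and a sufficient condition that do not coincide. An exact test for this case remains open.
- The necessity proofs under (2) use rigid sticking and allow arbitrarily fast port motion. Presliding may relax some of the resulting restrictions. Proposition 6 shows that it does not rescue VSIC with two integrators.
- A system that is not passive may still be stable with a restricted set of environments. Instability with a specific environment has been proved here only for VSIC with two integrators.

## VII. Conclusion

For proper rational controllers with invertible high-frequency torque gain, Coulomb friction adds exactly one requirement to the linear passivity test of an SEA: the $L^1$ bound (6). With stiction, the same bound characterizes passivity at every Stribeck velocity, and it yields a sharp limit on linear friction masking. The corresponding limit on the first breakaway torque also holds for the nonlinear controllers (20).

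For VSIC with $0\le K_d<K$, the passivity conditions have been determined for each friction curve of the form (2). One integrator is admissible under explicit conditions, while integrators in both loops are incompatible with passivity at any positive level of dry friction.
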